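\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Lor}{\mathcal{L}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\UT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\setlist[enumerate]{label=({\it\roman*})}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}

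\title{Almost homogeneous strictly convex cones\\ are close to the Lorentz cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that if neighbouring bases of a strictly convex cone in $\R^n$ are within Banach--Mazur distance $\varepsilon$ of each other, then every base is within $C_n\varepsilon$ of an ellipsoid. The case $\varepsilon=0$ is the theorem of Ito and Louren\c{c}o that strictly convex homogeneous cones are Lorentz cones. The linear rate is optimal, no smoothness is assumed, and strict convexity is needed only on an arbitrarily small piece of the boundary. We also show that $C_n$ must tend to infinity, and that even the case $\varepsilon=0$ fails in a nonseparable Hilbert space.
\end{abstract}

\section{Introduction}

We prove that a strictly convex cone is as far from being homogeneous as it is from being a Lorentz cone, up to a factor that depends only on the dimension. A cone $K\subseteq\R^n$ is homogeneous exactly when its bases, that is, its compact cross-sections, are all affinely equivalent. Let $\omega(K)$ be the supremum of the logarithmic Banach--Mazur distances between two bases that lie within a factor $2$ of each other along every ray. Let $\rho(K)$ be the supremum of the distances from a base to the Euclidean ball. Our main result, Theorem~\ref{thm:main}, is that
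\begin{equation}\label{eq:main}
\tfrac12\,\omega(K)\le\rho(K)\le C_n\,\omega(K)
\end{equation}
for every strictly convex cone $K\subseteq\R^n$, $n\ge3$. In fact, it is enough that the extreme rays of $K$, or of its dual, be dense in some open piece of the boundary. The constant does not depend on the size of that piece.

Ito and Louren\c{c}o \cite{IL17} showed that a strictly convex homogeneous cone of dimension at least $3$ is a Lorentz cone, which settled a question of Gowda and Trott \cite{GT14} about $p$-cones. In our notation, they proved that $\omega(K)=0$ implies $\rho(K)=0$. Later work determined the automorphisms of the $p$-cones \cite{IL19}, the faces of homogeneous cones \cite{GIL} and the four-dimensional cones with orbits of codimension one \cite{VOCH}. Ellipsoids have also been characterized by their projective automorphisms under curvature assumptions \cite{SM02,Jo08}, and Lorentz cones by the central symmetry of their bases \cite{JM13}. All of these results concern exact symmetries, whereas a cone with small $\omega(K)$ may have no automorphisms besides the homotheties. The stability result closest in spirit to ours is that of Aishwarya and Faifman \cite{AF24}, for a different problem: Banach's question on planar sections of a convex body. We are not aware of an earlier estimate like \eqref{eq:main}, even without a rate.

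It is natural to try to deduce stability from \cite{IL17} by compactness. The obstacle is that strict convexity is lost in the limit, since every cone is a limit of strictly convex ones. If a base has a smooth boundary point of positive curvature, then rescaling at that point produces the Lorentz cone, as observed by Benz\'ecri \cite{Be60}. In general there is no such point. Indeed, there are strictly convex cones, other than the Lorentz cone, whose automorphism groups act cocompactly on the interior \cite{Be04}. Rescaling one of those only reproduces it.

Finite dimensionality also matters. Some characterizations of Lorentz cones survive in infinite dimensions, such as the one by order-reversing maps \cite{LRI} and the one by symmetric bases \cite{JM17}. Theorem~\ref{thm:dim} shows that the characterization by homogeneity does not, and that the constants in \eqref{eq:main} are necessarily unbounded.

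The proof of \eqref{eq:main} has two parts. First, we attach a volume growth exponent to each boundary point and call the point flat if the exponent exceeds $n/2$. Every extreme ray is approximated by points that are not flat. Using $T$-algebras, we show that homogeneous cones of rank at least $3$ have open sets of flat points, and that such sets persist in almost homogeneous cones. This forces $\rho(K)$ to be small when $\omega(K)$ is. Second, we linearize at the Lorentz cone and show that it has no nontrivial homogeneous deformation of first order. This gives the linear rate.

\section{Preliminaries on convex cones}

Throughout, $n\ge3$. A \emph{regular cone} is a closed pointed convex cone $K\subseteq\R^n$ with nonempty interior. We denote its dual by $K^*$. The cone is \emph{homogeneous} if its linear automorphisms act transitively on $\inte K$, and then $K^*$ is homogeneous as well \cite{V63}. It is \emph{strictly convex} if every nonzero boundary point generates an extreme ray. More generally, $K$ has \emph{somewhere dense extreme rays} if generators of extreme rays are dense in a nonempty relatively open subset of $\partial K$. We put
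\[
\Lor_p^n=\{(t,x)\in\R\times\R^{n-1}\mid t\ge\norm{x}_p\},\qquad \Lor=\Lor_2^n,\qquad q(t,x)=|x|^2-t^2,
\]
where $|\cdot|$ is the Euclidean norm. The Euclidean unit ball is denoted by $\ball$.

We write $x\le y$ for $y-x\in K$, and $[x,y]$ for the order interval. For $x\in\inte K$, the norm with unit ball $[-x,x]$ is denoted by $\norm{\cdot}_x$. Convergence of cones means convergence of their intersections with $\ball$ in the Hausdorff distance $d_H$. When the limit is regular, the boundaries, duals, bases and norms $\norm{\cdot}_x$ converge too. A \emph{rescaled limit} of a sequence $(K_\nu)$ is a regular cone that is the limit of a subsequence of $(g_\nu K_\nu)$ for some linear bijections $g_\nu$.

\subsection{Bases}

The logarithmic Banach--Mazur distance between convex bodies of equal dimension is
\[
d(A,B)=\min\{\log\lambda\mid A\subseteq TB\subseteq\lambda A+b \text{ for an affine bijection $T$ and a vector $b$}\}.
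\]
It is a metric on affine equivalence classes. If $A\subseteq B\subseteq\lambda A+b$ with $\lambda>1$, then the centre $p$ of the homothety $x\mapsto\lambda x+b$ lies in $A$, so that
\begin{equation}\label{eq:bm1}
B\subseteq p+\lambda(A-p),\qquad d_H(A,B)\le(\lambda-1)\diam A.
\end{equation}
In the other direction, if each of $A$ and $B$ contains a ball of radius $r$, then
\begin{equation}\label{eq:bm2}
d(A,B)\le 2d_H(A,B)/r.
\end{equation}

The \emph{bases} of $K$ are the sets $B_y=\{x\in K\mid\ip{x}{y}=1\}$ with $y\in\inte K^*$. We call $B_y$ and $B_{y'}$ \emph{neighbours} if $\frac12\ip{x}{y}\le\ip{x}{y'}\le2\ip{x}{y}$ for all $x\in K$, and we define
\[
\omega(K)=\sup\{d(B,B')\mid B,B'\text{ are neighbours}\},\qquad
\rho(K)=\sup\{d(B,\ball)\mid B\text{ is a base}\}.
\]
Both are invariant under linear isomorphisms. The triangle inequality gives $\omega(K)\le2\rho(K)$, and John's theorem gives $\rho(K)\le\log(n-1)$. Moreover, $\rho(K)=0$ if and only if $K$ is isomorphic to $\Lor$.

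\begin{proposition}\label{prop:limits}
Let $K$ and $K_\nu$ be regular cones in $\R^n$.
\begin{enumerate}
\item $K$ is homogeneous if and only if $\omega(K)=0$.
\item If $\omega(K_\nu)\to0$, then every rescaled limit of $(K_\nu)$ is homogeneous.
\item If every rescaled limit of $(K_\nu)$ is isomorphic to $\Lor$, then $\rho(K_\nu)\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The affine bijections $B_y\to B_{y'}$ are the restrictions of the automorphisms $g$ of $K$ with $g^Ty'=y$. Hence $K^*$, or equivalently $K$, is homogeneous if and only if the affine class of $B_y$ is constant. Since $\inte K^*$ is connected, it suffices that this class be locally constant. This gives $(i)$.

For $(ii)$, we may assume $K_\nu\to K$. If $y'$ is close to $y\in\inte K^*$, then $y$ and $y'$ define neighbouring bases of $K_\nu$ for large $\nu$. Therefore $d(B_y,B_{y'})=0$ in the limit.

For $(iii)$, choose any base of each $K_\nu$ and put it in John's position. Every subsequence has a further subsequence converging to a convex body. The cone over that body is a rescaled limit, so the body is an ellipsoid.
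\end{proof}

\subsection{Flat boundary points}

For $v\in\partial K\setminus\{0\}$ and $x\in\inte K$, let
\[
\kappa_K(v)=\limsup_{\tau\to\infty}\frac{\log\vol[0,x+\tau v]}{\log\tau}.
\]
Any interior point is dominated by a multiple of any other, so $\kappa_K(v)$ does not depend on $x$. It is unchanged by isomorphisms and by positive scaling of $v$. We say that $v$ is \emph{flat} if $\kappa_K(v)>n/2$, and \emph{stably flat} if all points of $\partial K$ near $v$ are flat.

In $\Lor$, the volume of $[0,x]$ is a constant multiple of $|q(x)|^{n/2}$, and $q(x+\tau v)$ is affine in $\tau$. Hence $\Lor$ has no flat points.

\begin{proposition}\label{prop:extreme}
Let $v$ generate an extreme ray of a regular cone $K$.
\begin{enumerate}
\item $v$ is a limit of boundary points that are not flat.
\item If an open set $U$ contains all positive multiples of $v$, then there is $x\in\inte K$ such that $\norm{v}_x=1$ and $\{w\in K\mid\norm{w-v}_x\le1/2\}\subseteq U$.
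\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ We use the farthest point argument from the proof of Straszewicz's theorem. Let $B$ be a base containing $v$ and let $\eta>0$. The compact convex hull of $\{w\in B\mid|w-v|\ge\eta\}$ misses $v$, so it lies in a ball of the hyperplane of $B$ that misses $v$. A point $w\in B$ farthest from the centre of this ball satisfies $|w-v|<\eta$. The concentric ball through $w$ generates a cone $K'\supseteq K$ that is isomorphic to $\Lor$ and has $w$ on its boundary. Thus $\kappa_K(w)\le\kappa_{K'}(w)\le n/2$.

$(ii)$ Take $x_0\in\inte K$ with $\norm{v}_{x_0}=1$, that is, $x_0-v\in\partial K$. For $0<\eta<1$, the interior point $x=v+\eta(x_0-v)$ also satisfies $\norm{v}_x=1$. The points $w\in K$ with $v-x/2\le w\le v+x/2$ stay bounded as $\eta\to0$, and their accumulation points satisfy $v/2\le w\le3v/2$. By extremality, these accumulation points are positive multiples of $v$. So any small $\eta$ works.
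\end{proof}

Let $\cP$ be the set of isomorphism classes $[K,x]$, where $K\subseteq\R^n$ is regular and $x\in\inte K$. Let $\cX$ be the set of classes $[K,x,v]$ where, in addition, $v\in\partial K$ and $\norm{v}_x=1$. Classes converge when suitable representatives do. Both spaces are compact and metrizable, which is a form of Benz\'ecri's theorem \cite{Be60}. To see this, normalize so that the John ellipsoid of $[-x,x]$ is $\ball$. Then $\ball\subseteq[-x,x]\subseteq\sqrt n\,\ball$, the normalized representatives form a compact metric space, and it remains to divide by the orthogonal group. We write $\pi:\cX\to\cP$ for the projection.

Define continuous maps $\sigma:\cX\to\cX$ and $\alpha,\alpha_k:\cX\to\R$ by
\[
\sigma[K,x,v]=[K,x+v,2v],\qquad
\alpha[K,x,v]=\log_2\frac{\vol[0,x+v]}{\vol[0,x]},\qquad
\alpha_k=\sum_{i=0}^{k-1}\alpha\circ\sigma^i.
\]
The sum telescopes, so $\kappa_K(v)=\limsup_k\alpha_k[K,x,v]/k$. The map $\sigma$ is one step of the geodesic flow of Hilbert geometry, whose growth rates were related to the shape of the boundary by Crampon \cite{Cr14}. The next proposition adapts the usual argument for the persistence of an attractor.

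\begin{proposition}\label{prop:trap}
Let $S\subseteq Z\subseteq\cX$ be compact. Suppose that every $z$ in some neighbourhood $W$ of $S$ relative to $Z$ satisfies
\begin{equation}\label{eq:attract}
\dist(\sigma^kz,S)\to0,\qquad \liminf_k\alpha_k(z)/k\ge(n+1)/2.
\end{equation}
Then there are open subsets $O\supseteq S$ and $O'\supseteq Z$ of $\cX$ with the following property: if $z=[K,x,v]\in O$ and $\sigma^kz\in O'$ for all $k\ge0$, then $v$ is flat.
\end{proposition}
\begin{proof}
Choose an open set $O\supseteq S$ with $Z\cap\cl O\subseteq W$. Let $O_1$ consist of those $z\in\cX$ for which some $k\ge1$ satisfies $\sigma^kz\in O$ and $\alpha_k(z)>k(n/2+1/4)$. This set is open and contains $W$. Hence $O'=O_1\cup(\cX\setminus\cl O)$ is open and contains $Z$.

If the orbit of $z\in O$ stays in $O'$, then each of its visits to $O$ takes place in $O_1$. Concatenating the resulting returns to $O$, we obtain arbitrarily large $k$ with $\alpha_k(z)>k(n/2+1/4)$.
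\end{proof}

\section{$T$-algebras}

A \emph{$T$-algebra of rank $r$} is a finite-dimensional real algebra $\alg=\bigoplus_{i,j=1}^r\alg_{ij}$, not necessarily associative, with a linear involution $*$ that reverses products. One requires $\alg_{ij}\alg_{jl}\subseteq\alg_{il}$, $\alg_{ij}\alg_{j'l}=0$ for $j\ne j'$, and $\alg_{ij}^*=\alg_{ji}$. Furthermore, $\alg_{ii}=\R e_i$, where $e=\sum_ie_i$ is the unit. Writing $\tr a$ for the sum of the coefficients of the $e_i$ in $a$, and $\UT=\bigoplus_{i\le j}\alg_{ij}$, the remaining axioms are
\begin{gather*}
\tr(ab)=\tr(ba),\qquad \tr((ab)c)=\tr(a(bc)),\qquad \tr(aa^*)>0\ \text{ for }a\ne0,\\
s(tu)=(st)u,\qquad s(tt^*)=(st)t^*\qquad\text{for }s,t,u\in\UT.
\end{gather*}
We use the inner product $\ip{a}{b}=\tr(ab^*)$. Let $\UT_+$ and $\UT_{++}$ be the subsets of $\UT$ with nonnegative and positive diagonal, respectively, and put
\[
V=\{a\mid a^*=a\},\qquad H(\alg)=\{tt^*\mid t\in\UT_+\},\qquad n_{ij}=\dim\alg_{ij}.
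\]
We only consider algebras for which $\dim V=\dim\UT=r+\sum_{i<j}n_{ij}$ equals $n$. For $I\subseteq\{1,\dots,r\}$, let $e_I=\sum_{i\in I}e_i$, and let $P_I:V\to V$ keep the entries with both indices in $I$ and erase the others.

The following facts are known. Items $(i)$ and $(ii)$ are due to Vinberg \cite{V63} and item $(iii)$ to Ishi \cite{Is00}; see \cite[Sections 2.1 and 3.1]{GIL} for an account in the present language. A direct proof of $(iv)$ is in \cite{IL17}.

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item $H(\alg)$ is a homogeneous regular cone in $V$, and every homogeneous regular cone is isomorphic to one of this form. The map $t\mapsto tt^*$ is a bijection from $\UT_{++}$ onto $\inte H(\alg)$.
\item For $s\in\UT_{++}$, there is an automorphism $Q_s$ of $H(\alg)$ with $Q_s(tt^*)=(st)(st)^*$ for all $t\in\UT_+$.
\item Every point of $H(\alg)$ equals $Q_se_I$ for some $s\in\UT_{++}$ and some $I$.
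\item If $r\le2$ and $n\ge3$, then $H(\alg)$ is isomorphic to $\Lor$.
\end{enumerate}
\end{theorem}

The nonzero boundary points are those for which $I$ and its complement $I^c$ are both nonempty. Given such an $I$ and $\tau>0$, let $D_\tau=Q_s$ with $s=\sqrt\tau\,e_I+e_{I^c}$. This automorphism multiplies an entry by $\tau$, $\sqrt\tau$ or $1$, according as two, one or none of its indices lie in $I$.

\begin{proposition}\label{prop:hom}
Let $H=H(\alg)$, and let $I$ and $I^c$ be nonempty.
\begin{enumerate}
\item If $x\in\inte H$ and $x=P_Ix+P_{I^c}x$, then some automorphism maps $e$ to $x$ and $e_I$ to $P_Ix$.
\item If $z=[H,x,v]\in\cX$ and $v=Q_se_I$, then $\sigma^kz\to[H,e,e_I]$ and
\begin{equation}\label{eq:kappa}
\lim_k\frac{\alpha_k(z)}k=\kappa_H(v)=\dim P_IV+\frac12\sum_{i\in I,\,j\notin I}n_{ij}.
\end{equation}
\item If $r\ge3$, then the stably flat points are dense in $\partial H$.
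\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Write $x=tt^*$ with $t\in\UT_{++}$. Changing the sign of all entries with exactly one index in $I$ is an automorphism of $\alg$ that commutes with $*$, preserves $\UT_{++}$ and fixes $x$. By uniqueness it fixes $t$, so $t$ is block diagonal. Hence $Q_te=x$ and $Q_te_I=P_Ix$.

$(ii)$ We may assume $v=e_I$. Applying $D_{2^{-k}}$ gives
\[
\sigma^kz=[H,\ D_{2^{-k}}x+(1-2^{-k})e_I,\ e_I].
\]
The middle term tends to $P_{I^c}x+e_I$. This point is interior, because $x\ge ce$ for some $c>0$ and $P_{I^c}=\lim_{\tau\to0}D_\tau$ maps $H$ into $H$. By $(i)$, the limit class is $[H,e,e_I]$. Consequently $\alpha_k(z)/k\to\alpha[H,e,e_I]$. Since $e+e_I=D_2e$, this number is $\log_2\det D_2$, which is the right side of \eqref{eq:kappa}.

$(iii)$ Let $\Sigma$ be the set of all $tt^*$ such that $t\in\UT_+$ has at least two zero diagonal entries. It is closed because $\tr(tt^*)=\norm{t}^2$. It has Hausdorff dimension at most $n-2$, so it is nowhere dense in $\partial H$. A point $v\in\partial H\setminus\Sigma$ has the form $Q_se_J=(se_J)(se_J)^*$ with $J^c=\{j\}$. By \eqref{eq:kappa},
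\[
\kappa_H(v)=n-1-\frac12\sum_{i\ne j}n_{ij}\ \ge\ n-1-\frac{n-r}2\ >\ \frac n2.\qedhere
\]
\end{proof}

Homogeneous cones occur in continuous families, and a cone with small $\omega$ could resemble different members of a family at different points. We therefore need to control all $T$-algebras at once.

\begin{proposition}\label{prop:compact}
Every sequence of $T$-algebras $\alg_\nu$ with $\dim V=n$ has a subsequence that can be realized on one vector space, with the same decomposition, involution, elements $e_i$ and inner product, in such a way that the products converge to the product of a $T$-algebra $\alg$. Along this subsequence, $H(\alg_\nu)\to H(\alg)$.
\end{proposition}
\begin{proof}
We may assume that $r$ and the $n_{ij}$ are constant. We identify the algebras by means of the $e_i$, orthonormal bases of the $\alg_{ij}$ with $i<j$, and the images of these bases under $*$.

The structure constants are values of $\tr((ab)c)$ at unit vectors $a\in\alg_{ij}$, $b\in\alg_{jl}$, $c\in\alg_{li}$. This expression is invariant under cyclic permutations and under $(a,b,c)\mapsto(c^*,b^*,a^*)$, so we may suppose $i\le j\le l$. Then
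\[
\norm{ab}^2=\tr(((ab)b^*)a^*)=\tr((a(bb^*))a^*)=\norm{a}^2\norm{b}^2.
\]
Thus the structure constants lie in $[-1,1]$ and converge along a subsequence. The identities among the axioms pass to the limit, and positivity holds because the inner product is fixed. Finally, the base $\{\tr=1\}$ of each cone is the image of the fixed compact set $\{t\in\UT_+\mid\norm{t}=1\}$ under $t\mapsto tt^*$, and these maps converge uniformly.
\end{proof}

\section{Main result}

\subsection{Excluding higher rank}

A homogeneous cone $H$ determines a single point $[H]$ of $\cP$. Let $\cR$ be the set of points $[H(\alg)]$ with $\alg$ of rank at least $3$. It is compact by Proposition~\ref{prop:compact}, and it does not contain $[\Lor]$ by Proposition~\ref{prop:hom}$(iii)$. Put
\begin{align*}
\cY&=\{[H,x,v]\in\cX\mid H\text{ is homogeneous}\}=\pi^{-1}(\cR\cup\{[\Lor]\}),\\
\cU&=\{[H,x,v]\in\cY\mid v\text{ is stably flat}\},
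\end{align*}
and let $\cS$ be the set of elements of $\cU$ of the form $[H(\alg),e,e_I]$. The set $\cY$ is compact. Since \eqref{eq:kappa} belongs to $\frac12\mathbb Z$, Proposition~\ref{prop:hom}$(ii)$ shows that
\begin{equation}\label{eq:U}
\text{every $z=[H,x,v]\in\cU$ satisfies \eqref{eq:attract} with $S=\cS\cap\pi^{-1}[H]$.}
\end{equation}

\begin{proposition}\label{prop:S}
The set $\cS$ is compact, and $\cU$ is a neighbourhood of $\cS$ relative to $\cY$.
\end{proposition}
\begin{proof}
Consider a sequence in $\cS$. After passing to a subsequence, it has the form $[H_\nu,e,e_I]$, where $I$ is fixed and $H_\nu=H(\alg_\nu)\to H=H(\alg)$ as in Proposition~\ref{prop:compact}. We must show that $e_I$ is stably flat in $H$.

Let $w\in\partial H$ be so close to $e_I$ that $P_Iw+e_{I^c}\in\inte H$. Write $w=(se_J)(se_J)^*$ with $s\in\UT_{++}$, and let $w_\nu\in\partial H_\nu$ be the same expression evaluated in $\alg_\nu$. Then $w_\nu\to w$, and $\kappa_{H_\nu}(w_\nu)=\kappa_H(w)$ by \eqref{eq:kappa}. Fix $\nu$ so large that $P_Iw_\nu+e_{I^c}\in\inte H_\nu$. Proposition~\ref{prop:hom}$(i)$ gives an automorphism $g$ of $H_\nu$ with $gP_Iw_\nu=e_I$. Hence $g(\tau^{-1}D_\tau w_\nu)\to e_I$ as $\tau\to\infty$. Because $e_I$ is stably flat in $H_\nu$, the point $w_\nu$ is flat, and so is $w$. This proves compactness.

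Now fix a homogeneous cone $H$, and let $Z=\pi^{-1}[H]$ and $S=\cS\cap Z$. The map $v\mapsto[H,e,v]$ from the compact set $\{v\in\partial H\mid\norm{v}_e=1\}$ onto $Z$ is a quotient map, so $\cU\cap Z$ is open in $Z$. By \eqref{eq:U}, Proposition~\ref{prop:trap} applies and gives open sets $O\supseteq S$ and $O'\supseteq Z$. By compactness of $\cX$, there is an open neighbourhood $N$ of $[H]$ with $\pi^{-1}N\subseteq O'$.

Let $[H',x,v]\in\cY\cap O\cap\pi^{-1}N$. As $H'$ is homogeneous, the $\sigma$-orbit of this point stays in $\pi^{-1}[H']\subseteq O'$, so $v$ is flat. The same reasoning applies to $[H',x,w/\norm{w}_x]$ for all $w\in\partial H'$ near $v$. Thus $\cU$ contains $\cY\cap O\cap\pi^{-1}N$, which is a neighbourhood of $S$ in $\cY$. Since $H$ was arbitrary, the proof is complete.
\end{proof}

\begin{proposition}\label{prop:qual}
Let $K_\nu\subseteq\R^n$ be regular cones with somewhere dense extreme rays. If all rescaled limits of $(K_\nu)$ are homogeneous, then they are all isomorphic to $\Lor$.
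\end{proposition}
\begin{proof}
By Proposition~\ref{prop:S} and \eqref{eq:U}, we can apply Proposition~\ref{prop:trap} to $\cS\subseteq\cY$, obtaining $O$ and $O'$. The hypothesis and the compactness of $\cX$ imply that, for large $\nu$, every class $[K_\nu,x,v]$ lies in $O'$. For those $\nu$,
\begin{equation}\label{eq:flat}
\text{$v$ is flat in $K_\nu$ whenever $\sigma^k[K_\nu,x,v]\in O$ for some $k\ge0$.}
\end{equation}

By Proposition~\ref{prop:extreme}, we can choose $[K_\nu,x_\nu,v_\nu]\in\cX$ so that every $w\in\partial K_\nu$ with $\norm{w-v_\nu}_{x_\nu}\le1/2$ is a limit of boundary points that are not flat. We claim that $[K_\nu,x_\nu]\to[\Lor]$.

If not, then after passing to a subsequence and changing coordinates, $(K_\nu,x_\nu,v_\nu)\to(H,x,v)$ with $[H]\in\cR$. Proposition~\ref{prop:hom}$(iii)$ gives a stably flat $w\in\partial H$ with $\norm{w}_x=1$ and $\norm{w-v}_x<1/2$. By the choice of $x_\nu$ and $v_\nu$, there are points $w_\nu\in\partial K_\nu$ that are not flat, with $\norm{w_\nu}_{x_\nu}=1$ and $w_\nu\to w$. By \eqref{eq:U}, we have $\sigma^k[H,x,w]\in O$ for some $k$. Then $\sigma^k[K_\nu,x_\nu,w_\nu]\in O$ for large $\nu$, which contradicts \eqref{eq:flat}. The claim follows.

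Finally, take disjoint open neighbourhoods $N_0$ of $[\Lor]$ and $N_1$ of $\cR$. For large $\nu$, the connected set $\{[K_\nu,x]\mid x\in\inte K_\nu\}$ lies in $N_0\cup N_1$ and meets $N_0$. It therefore lies in $N_0$. Since $N_0$ can be taken arbitrarily small, every rescaled limit is isomorphic to $\Lor$.
\end{proof}

\subsection{Linearizing at the Lorentz cone}

We also write $q(\cdot,\cdot)$ for the bilinear form of $q$, and $\perp$ refers to this form. Let $G$ be the group of linear maps preserving both $q$ and $\Lor$. It acts by isometries on the hyperbolic space $\mathbb H=\{z\in\Lor\mid q(z)=-1\}$. The stabilizer $G_o$ of $o=(1,0)$ is the orthogonal group of $\R^{n-1}$.

Let $\Lambda=\partial\Lor\setminus\{0\}$. Let $\mathcal F$ be the space of continuous functions on $\Lambda$ that are positively homogeneous of degree $2$, with the norm $\max_{|u|=1}|f(1,u)|$. Restrictions of quadratic forms make up a finite-dimensional $G$-invariant subspace $\cQ\subseteq\mathcal F$.

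\begin{proposition}\label{prop:rigid}
Let $f\in\mathcal F$ and $\Gamma=\{g\in G\mid f\circ g-f\in\cQ\}$. If $\Gamma o$ contains a neighbourhood of $o$ in $\mathbb H$, then $f\in\cQ$.
\end{proposition}
\begin{proof}
The set $\Gamma$ is a closed subgroup of $G$. Its orbit $\Gamma o$ contains a ball of fixed radius around each of its points, so $\Gamma o=\mathbb H$. Hence the Lie algebra $\mathfrak g$ of $\Gamma$ satisfies $\mathfrak gx=x^\perp$ for all $x\in\mathbb H$.

We first show that $\mathfrak gz+\R z$ equals the tangent space $z^\perp$ at some $z\in\Lambda$. Suppose not. On the open set where this subspace has maximal dimension, we can locally choose a smooth vector field $w(z)\notin\R z$ such that
\[
q(w,z)=0,\qquad q(w,Xz)=0\quad\text{for all }X\in\mathfrak g.
\]
Then $w$ is tangent to $\Lambda$ and $q(w)>0$. Let $w'$ be the derivative of $w$ in the direction $w$. Differentiating both identities and using $q(w,Xw)=0$, we find
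\[
q(w',z)=-q(w)\ne0,\qquad q(w',Xz)=0.
\]
So $q$ has signature $(1,1)$ on the plane spanned by $z$ and $w'$, and all the alternating forms $q(\cdot,X\cdot)$ vanish on that plane. The plane contains some $x\in\mathbb H$ and some $x'\in x^\perp$ with $q(x')>0$. But $x'=Xx$ for some $X\in\mathfrak g$, which gives $q(x')=q(x',Xx)=0$, a contradiction.

Fix $z$ with $\mathfrak gz+\R z=z^\perp$. The action of $\Gamma$ on the finite-dimensional space $\R f+\cQ$ is continuous, hence smooth. Thus $f(sgz)$ is a smooth function of $(s,g)\in(0,\infty)\times\Gamma$. Since $(s,g)\mapsto sgz$ is a submersion into $\Lambda$, the function $f$ is smooth near $z$.

Choose linear coordinates $(a,b,\xi)\in\R\times\R\times\R^{n-2}$ in which $q=|\xi|^2-ab$ and $z=(1,0,0)$. The positive multiples of the points $(1,|\xi|^2,\xi)$ are dense in $\Lambda$. On these points, every polynomial in $\xi$ of degree at most $2$ agrees with an element of $\cQ$. After subtracting the Taylor polynomial of $f$ at $\xi=0$, which does not change $\Gamma$, we have
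\[
|f(1,|\xi|^2,\xi)|\le C(|\xi|^3+|\xi|^4)\qquad\text{for all }\xi.
\]
For $0<\lambda<1$, the element $g_\lambda(a,b,\xi)=(a/\lambda,\lambda b,\xi)$ of $G$ then satisfies
\[
|(f\circ g_\lambda)(1,|\xi|^2,\xi)|=\lambda^{-2}|f(1,|\lambda\xi|^2,\lambda\xi)|\le2C\lambda(1+|\xi|^2)^2.
\]
So $f\circ g_\lambda\to0$ in $\mathcal F$ as $\lambda\to0$. On the other hand, $G=\Gamma G_o$ and $G_o$ acts isometrically on $\mathcal F$. Therefore $\dist(f\circ g_\lambda,\cQ)=\dist(f,\cQ)$ for all $\lambda$, and this distance must be zero.
\end{proof}

\begin{proposition}\label{prop:linear}
There is no sequence of regular cones $K_\nu\subseteq\R^n$ such that $\delta_\nu=\rho(K_\nu)$ is positive, $\delta_\nu\to0$ and $\omega(K_\nu)=o(\delta_\nu)$.
\end{proposition}
\begin{proof}
Suppose there is one. For a cone $K$ near $\Lor$, write $B(K)=\{x\mid(1,x)\in K\}$, and let $t(z)$ denote the first coordinate of $z$. After linear changes of coordinates, \eqref{eq:bm1} lets us assume
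\begin{equation}\label{eq:normal}
d(B(K_\nu),\ball)\ge\delta_\nu/2,\qquad \ball\subseteq B(K_\nu)\subseteq(1+O(\delta_\nu))\ball.
\end{equation}
For each fixed $g\in G$, it follows that $d_H(B(gK_\nu),\ball)=O(\delta_\nu)$. We will use the following fact, obtained by comparing support functions: if $M$ is positive definite and $d_H(c+M\ball,\ball)=O(\delta_\nu)$, then $c$ and $M-\id$ are $O(\delta_\nu)$.

We say that cones $K'_\nu\to\Lor$ have \emph{profile} $f\in\mathcal F$ if $q(z_\nu)/\delta_\nu\to f(z)$ whenever $z_\nu\in\partial K'_\nu$ and $z_\nu\to z\in\Lambda$. Equivalently, the squared radial function of $B(K'_\nu)$ is $1+\delta_\nu f(1,u)+o(\delta_\nu)$, uniformly in $u$. In that case, if $g_\nu\to g$ in $G$ and $A_\nu\to A$ are linear maps, expanding $q$ shows that
\begin{equation}\label{eq:profile}
(\id+\delta_\nu A_\nu)g_\nu K'_\nu\quad\text{has profile}\quad z\mapsto f(g^{-1}z)+2q(z,Az).
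\end{equation}

\emph{Step 1: a subsequence of $(K_\nu)$ has a profile.} Let $r_\nu$ be the radial function of $B(K_\nu)$. The continuous functions $f_\nu=(r_\nu^2-1)/\delta_\nu$ are uniformly bounded. By the Arzel\`a--Ascoli theorem, it suffices to prove their equicontinuity at each unit vector $u_0$.

Given $\eta>0$, fix $g\in G$ with $t(g(1,u_0))<\eta$. By the definition of $\delta_\nu$ and \eqref{eq:bm1}, there are vectors $c_\nu$ and positive definite $M_\nu$ with
\[
c_\nu+M_\nu\ball\subseteq B(gK_\nu)\subseteq c_\nu+(2\exp(\delta_\nu)-1)M_\nu\ball.
\]
Then $c_\nu$ and $M_\nu-\id$ are $O(\delta_\nu)$. So the quadratic form $|M_\nu^{-1}(x-tc_\nu)|^2-t^2$ equals $q-\delta_\nu p_\nu$ for a bounded sequence of quadratic forms $p_\nu$. For large $\nu$, it lies between $0$ and $5\delta_\nu t^2$ on $\partial(gK_\nu)$. Evaluating at $gz$ with $z=(1,r_\nu(u)u)$, we get
\[
|f_\nu(u)-p_\nu(gz)|\le5\,t(gz)^2\le5\eta^2
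\]
for $u$ near $u_0$ and $\nu$ large. Hence the upper limit of $|f_\nu(u)-f_\nu(u_0)|$, as $u\to u_0$ and $\nu\to\infty$, is at most $10\eta^2$. This proves equicontinuity. From now on, $(K_\nu)$ has a profile $f$.

\emph{Step 2: $f\in\cQ$.} Let $g\in G$ be so close to the identity that $\frac23t\le t\circ g\le\frac32t$ on $\Lor$. For large $\nu$, the functionals $t$ and $t\circ g$ define neighbouring bases of $K_\nu$, so $d(B(K_\nu),B(gK_\nu))=o(\delta_\nu)$. By \eqref{eq:bm1}, there are affine bijections $T_\nu$ with
\[
d_H(T_\nu B(K_\nu),B(gK_\nu))=o(\delta_\nu).
\]
The $T_\nu$ are bounded and $d_H(T_\nu\ball,\ball)=O(\delta_\nu)$. By polar decomposition, the linear map of $\R^n$ sending $(1,x)$ to $(1,T_\nu x)$ therefore has the form $(\id+\delta_\nu A_\nu)k_\nu$, with $k_\nu\in G_o$ and $A_\nu$ bounded. Along a subsequence, $k_\nu\to k$ and $A_\nu$ converges.

The cones $(\id+\delta_\nu A_\nu)k_\nu K_\nu$ and $gK_\nu$ have the same profile, so \eqref{eq:profile} gives $f\circ g^{-1}-f\circ k^{-1}\in\cQ$. In the notation of Proposition~\ref{prop:rigid}, this means $g^{-1}k\in\Gamma$, whence $g^{-1}o\in\Gamma o$. As this holds for all $g$ near the identity, that proposition gives $f\in\cQ$.

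\emph{Step 3: conclusion.} We can now write $f(1,u)=\ip{u}{Mu+c}$ for $|u|=1$, with a matrix $M$ and a vector $c$. Put $A(t,x)=-\frac12(0,Mx+tc)$. By \eqref{eq:profile}, the cones $(\id+\delta_\nu A)K_\nu$ have profile $0$. Their sections at $t=1$ are thus within $o(\delta_\nu)$ of $\ball$, and they are affine images of $B(K_\nu)$. By \eqref{eq:bm2}, this contradicts \eqref{eq:normal}.
\end{proof}

The two parts now combine to give the estimate.

\begin{theorem}\label{thm:main}
For every $n\ge3$ there is a constant $C_n$ with the following property. Let $K\subseteq\R^n$ be a regular cone such that $K$ or $K^*$ has somewhere dense extreme rays, for instance a strictly convex cone. Then
\[
\tfrac12\,\omega(K)\le\rho(K)\le C_n\,\omega(K).
\]
In particular, such a cone is homogeneous if and only if it is isomorphic to $\Lor_2^n$, and for $1<p<\infty$ we have
\[
\omega(\Lor_p^n)\ge C_n^{-1}\left|\frac12-\frac1p\right|\log(n-1).
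\]
\end{theorem}
\begin{proof}
We have already noted that $\omega\le2\rho$. If no constant $C_n$ works, there are cones $K_\nu$ as in the statement with $\rho(K_\nu)>\nu\,\omega(K_\nu)$. Since $\rho\le\log(n-1)$, we have $\omega(K_\nu)\to0$. By Proposition~\ref{prop:limits}, all rescaled limits of $(K_\nu)$ are homogeneous. The rescaled limits of $(K_\nu^*)$ are their duals, so they are homogeneous too.

After passing to a subsequence, Proposition~\ref{prop:qual} applies to $(K_\nu)$ or to $(K_\nu^*)$. As $\Lor$ is self-dual, in both cases every rescaled limit of $(K_\nu)$ is isomorphic to $\Lor$. Hence $\rho(K_\nu)\to0$ by Proposition~\ref{prop:limits}, contradicting Proposition~\ref{prop:linear}.

The last assertions follow from Proposition~\ref{prop:limits}$(i)$ and from the classical value $|1/2-1/p|\log(n-1)$ of the distance between the unit balls of $\ell_p^{n-1}$ and $\ell_2^{n-1}$.
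\end{proof}

\section{The role of the dimension}

Our examples are cones over epigraphs. Let $X$ be a real Hilbert space. Call a differentiable function $F:X\to\R$ \emph{admissible} if $F(0)=0$, $\nabla F(0)=0$, and all the functions
\[
F_{a,\lambda}(x)=\lambda^{-2}\bigl(F(a+\lambda x)-F(a)-\lambda\ip{\nabla F(a)}{x}\bigr),\qquad a\in X,\ \lambda>0,
\]
lie between $\frac14|x|^2$ and $\frac34|x|^2$. Each $F_{a,\lambda}$ is then admissible. The set
\[
K_F=\{(t,s,x)\in\R\times\R\times X\mid s>0,\ t\ge sF(x/s)\}\cup\R_+(1,0,0)
\]
is a closed, pointed, strictly convex cone. Its interior consists of the positive multiples of the points $(F(a)+\lambda^2,1,a)$. Put $\ell_a(t,s,x)=t-sF(a)-\ip{\nabla F(a)}{x-sa}$. The linear bijection
\begin{equation}\label{eq:recentre}
(t,s,x)\mapsto\bigl(\lambda^{-2}\ell_a(t,s,x),\ s,\ \lambda^{-1}(x-sa)\bigr)
\end{equation}
maps $K_F$ onto $K_{F_{a,\lambda}}$ and sends $(F(a)+\lambda^2,1,a)$ to $(1,1,0)$. Let $B_F$ be the base $K_F\cap\{t+s=1\}$. Its diameter is bounded by an absolute constant, and it contains a ball of absolute radius around $p_0=(\frac12,\frac12,0)$.

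\begin{proposition}\label{prop:epi}
Let $\dim X<\infty$, and let $F$ and $\tilde F$ be admissible.
\begin{enumerate}
\item Every base of $K_F$ is defined by a positive multiple of some $\ell_a+\lambda^2s$, and is affinely equivalent to $B_{F_{a,\lambda}}$. The parameters of neighbouring bases satisfy $\frac12\le\lambda'/\lambda\le2$ and $|a-a'|\le4\lambda$.
\item If $|F-\tilde F|\le\eta$ on $R\ball$, where $R\ge1$, then $d(B_F,B_{\tilde F})\le C(\eta+1/R)$ with an absolute constant $C$.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Scale a functional in $\inte K_F^*$ so that its value at $(1,0,0)$ is $1$. On the points $(F(x),1,x)$ it attains a minimum $\lambda^2>0$ at some $x=a$, so it equals $\ell_a+\lambda^2s$. The equivalence is given by \eqref{eq:recentre}. For neighbours, evaluation at $(1,0,0)$ shows that the scaling factors differ by a factor of at most $2$. Hence $\ell_{a'}+\lambda'^2s\le4(\ell_a+\lambda^2s)$ on $K_F$. At $(F(a),1,a)$ this gives $\frac14|a-a'|^2+\lambda'^2\le4\lambda^2$, and we may also exchange the two bases.

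$(ii)$ The base $B_F$ consists of $(1,0,0)$ and the points $(t,1,x)/(1+t)$ with $t\ge F(x)$. If $|x|>R$, such a point is within $O(1/R)$ of $(1,0,0)$. Otherwise, increasing $t$ by $\eta$ moves it by $O(\eta)$ into $B_{\tilde F}$. By symmetry $d_H(B_F,B_{\tilde F})=O(\eta+1/R)$, and \eqref{eq:bm2} applies.
\end{proof}

For example, let $F(x)=\frac12|x|^2+\eta(1-\cos x_1)$ with $0<\eta\le\frac14$. Along the first axis, its graph meets a parabola infinitely often without coinciding with it, so it is not a conic. Thus $\rho(K_F)>0$, while Proposition~\ref{prop:epi} shows that $\rho(K_F)\to0$ as $\eta\to0$. Together with $\omega\le2\rho$, this shows that the linear rate in Theorem~\ref{thm:main} is optimal in every dimension.

For $\theta,\mu\in\R$, let $\varphi^{\theta,\mu}$ be the function on $\R$ with second derivative $\cos(\theta+\mathrm e^\mu s)$ that vanishes at $0$ together with its derivative. We call $(\theta,\mu)$ its \emph{label}. We have $|\varphi^{\theta,\mu}(s)|\le s^2/2$ and $|(\varphi^{\theta,\mu})'(s)|\le|s|$. Moreover,
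\begin{equation}\label{eq:labels}
(\varphi^{\theta,\mu})_{a,\lambda}=\varphi^{\theta+\mathrm e^\mu a,\ \mu+\log\lambda},\qquad
|\varphi^{\theta,\mu}(s)-\varphi^{\theta',\mu'}(s)|\le2(|\theta-\theta'|+|\mu-\mu'|)s^2.
\end{equation}
The inequality follows from $|\partial_\theta\varphi|\le s^2/2$ and $\partial_\mu\varphi=s\varphi'-2\varphi$. Put $F^0(s)=\frac12s^2+\frac14\varphi^{0,0}(s)=\frac12s^2+\frac14(1-\cos s)$. By the example above, $B_{F^0}$ is not an ellipse.

The idea below is to repeat each label so often that recentring amounts to a permutation of the coordinates. A similar use of uncountably many copies appears in the classical construction of nonseparable transitive $L_p$ spaces, see \cite{Ro85}.

\begin{theorem}\label{thm:dim}
\begin{enumerate}
\item In a nonseparable Hilbert space there is a closed, strictly convex, homogeneous cone, with nonempty interior and a bounded base, that is not isomorphic to the Lorentz cone $\{(t,x)\mid t\ge|x|\}$ over any Hilbert space.
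\item There are strictly convex regular cones $K_n\subseteq\R^n$ with $\omega(K_n)\to0$ and $\liminf\rho(K_n)>0$. Hence any valid constants in Theorem~\ref{thm:main} satisfy $C_n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ Let $X=\ell^2(\R^3)$, the space of square-summable families indexed by the set $\R^3$. The function
\[
F(x)=\frac12|x|^2+\frac14\sum_{(\theta,\mu,\iota)\in\R^3}\varphi^{\theta,\mu}(x_{\theta,\mu,\iota})
\]
is admissible. By \eqref{eq:labels}, passing to $F_{a,\lambda}$ shifts every $\mu$ by $\log\lambda$, and changes $\theta$ only on the countable support of $a$. Each label is therefore still carried by continuum many coordinates, so $F_{a,\lambda}$ differs from $F$ by a permutation of the coordinates. Composing \eqref{eq:recentre} with this permutation gives a bounded automorphism of $K_F$ that sends $(F(a)+\lambda^2,1,a)$ to $(1,1,0)$. Hence $K_F$ is homogeneous. It is not a Lorentz cone, because it has $K_{F^0}$ as a three-dimensional section.

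$(ii)$ Let $M$ be a large integer, $N=\lceil M^2\mathrm e^{3M}\rceil$ and $n-2\ge(2M^2+1)MN$. Index some of the coordinates of $X=\R^{n-2}$ by the integer triples $(k,l,\iota)$ with $|k|\le M^2$, $0\le l<M$ and $1\le\iota\le N$. Fix a smooth $\beta:\R\to[0,1]$ with $\beta(0)=1$ and $\beta=0$ on $[1,\infty)$, and set
\[
h(x)=\sum_{k,l,\iota}\Bigl(1-\frac{|k|}{M^2}\Bigr)\varphi^{2\pi l/M,\ k/M}(x_{k,l,\iota}),\qquad
\chi(x)=\beta\Bigl(\frac{\log(1+|x|^2)}M\Bigr),\qquad
F=\frac12|x|^2+\frac14\chi h.
\]
We have $|h|\le\frac12|x|^2$, $|\nabla h|\le|x|$ and $\norm{\nabla^2h}\le1$. The product rule gives $\nabla^2F=\id+\frac14\chi\nabla^2h+O(1/M)$ in operator norm. So $F$ is admissible for large $M$.

Fix $R\ge1$. We write $\approx$ for equality on $R\ball$ up to a permutation of the coordinates and an error $O(1/M)$, with a constant depending only on $R$. Given $a$ and $\lambda$, let $b=(1+|a|^2+\lambda^2)^{1/2}$ and $c(a,\lambda)=\beta(M^{-1}\log b^2)$. We make three claims.

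\emph{First, $F_{a,\lambda}\approx\frac12|x|^2+\frac14c(a,\lambda)h_{a,\lambda}$.} We have $F_{a,\lambda}(x)=\int_0^1(1-r)\ip{\nabla^2F(a+r\lambda x)x}{x}\,dr$, and likewise for $h$. Put $\gamma(r)=(1,a+r\lambda x)$. Replacing $\chi$ by $c(a,\lambda)$ in the formula for $\nabla^2F$ changes the integral by at most a constant times
\[
\frac{|x|^2}M\int_0^1\Bigl|\log\frac{|\gamma(r)|}b\Bigr|\,dr.
\]
Let $r_0$ minimize $|\gamma|$ on $[0,1]$. Since $\gamma$ is affine, $|\gamma(r)|\ge\frac13|r-r_0|\max_{[0,1]}|\gamma|$. This maximum is at least $|\gamma(0)|$ and at least $\lambda|x|/2$. Therefore
\[
\tfrac19|r-r_0|\min(1,|x|)\le|\gamma(r)|/b\le1+R,
\]
and the error is $O(1/M)$ on $R\ball$.

\emph{Second, $h_{a,\lambda}\approx h_{0,\lambda}$ if $c(a,\lambda)\ne0$.} In this case $|a|^2\le\mathrm e^M$, so at most $N$ of the phase shifts $\mathrm e^{k/M}a_{k,l,\iota}$ exceed $1/M$ in absolute value. By \eqref{eq:labels}, we may replace the other shifts by $0$. For each $k$, reduce the resulting phases to $[0,2\pi)$ and sort them. The original list contains each value $2\pi l/M$ exactly $N$ times, and at most $N$ entries have changed. So the two sorted lists differ entrywise by at most $2\pi/M$, and \eqref{eq:labels} gives the claim.

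\emph{Third, $h_{0,\lambda'}\approx h_{0,\lambda}$ if $\frac12\le\lambda'/\lambda\le2$.} Choose an integer $j$ with $|j|\le M$ and $|j/M-\log(\lambda'/\lambda)|\le1/M$. Match the terms with index $k$ in $h_{0,\lambda'}$ to those with index $k+j$ in $h_{0,\lambda}$. Their labels and their weights differ by at most $1/M$. The unmatched terms are equal in number and have weights at most $1/M$. Again \eqref{eq:labels} gives the claim.

For neighbouring bases, Proposition~\ref{prop:epi}$(i)$ shows that the two values of $b$ differ by a bounded factor, so $c(a,\lambda)-c(a',\lambda')=O(1/M)$. The three claims now give $F_{a,\lambda}\approx F_{a',\lambda'}$. By Proposition~\ref{prop:epi},
\[
\omega(K_F)\le C'_R/M+C/R,
\]
where $C'_R$ depends only on $R$. For large $n$, let $K_n=K_F$ with $M$ as large as $n$ allows. Letting $n\to\infty$ and then $R\to\infty$ shows that $\omega(K_n)\to0$.

Suppose that $\rho(K_n)\to0$ along a subsequence. By \eqref{eq:bm1}, there are ellipsoids $E\subseteq B_F$ with $d_H(E,B_F)\to0$. They eventually contain a ball of absolute radius around $p_0$, so
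\[
E\subseteq B_F\subseteq p_0+(1+o(1))(E-p_0).
\]
Intersect these sets with the plane on which all coordinates of $x$ other than $x_{0,0,1}$ vanish. The restriction of $F$ to that coordinate tends to $F^0$ locally uniformly. Proposition~\ref{prop:epi}$(ii)$ then shows that $B_{F^0}$ is an ellipse, which is false.
\end{proof}

The proof of Theorem~\ref{thm:main} uses compactness and gives no explicit upper bound for $C_n$. We also leave open whether an example as in Theorem~\ref{thm:dim}$(i)$ exists in a separable Banach space.

\end{document}
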